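# A short proof of consistency for generalized linear network models with low rank effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edges of a network are usually observed with noise, and a basic task is to estimate their expected values. Wu, Levina and Zhu (2017) do this with a generalized linear model that has covariates and low rank effects, fitted by maximum likelihood over a nuclear norm ball. Their main theorem says that the fitted means are consistent in Frobenius norm. Here we derive it from the first-order optimality conditions. The original proof takes for granted that the fitted coefficients and the moments of the fitted distributions are bounded. If this is granted, our proof is one chain of elementary inequalities. If it is not, three short steps and one lemma suffice. The argument covers every exponential family whose natural parameter ranges over the real line, and we show that the theorem can fail for other families.

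## 1 Introduction

Network data record binary or weighted relations between pairs of nodes, often with covariates for each pair. Each pair is observed only once, so the expected adjacency matrix can be estimated only under structural assumptions. Wu, Levina and Zhu (2017), referred to below as WLZ, assume that on the scale of the canonical link it is a covariate term plus a matrix of low rank. Their Theorem 3.1 states that maximum likelihood under a nuclear norm constraint estimates it consistently.

The closest earlier result is Theorem 2 of Davenport et al. (2014), which treats binary data without covariates. Lafond (2015) treats general exponential families, and Ma and Ma (2017) treat binary networks with covariates. Both of the latter papers constrain each entry of the estimator. The estimator of WLZ has no such constraint, and we know of no later proof that covers it in general.

The proof of WLZ bounds the Kullback–Leibler divergence from the true to the fitted distribution. It then passes to total variation by Pinsker's inequality, and from there to the means by an optimized truncation. Two properties of the fit are used without proof. One is that the unconstrained coefficient estimate lies in a fixed ball. The other is that the moment bounds for the true distribution also hold for the fitted one. The second is not automatic for Poisson edges, since the nuclear norm ball contains matrices with entries of order $n$.

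We start instead from the gradient of the log-likelihood. It equals the matrix of residuals, so the first-order conditions speak directly about the fitted means. Total variation, Pinsker's inequality and the moments of the fitted distribution then play no role. Given the two properties above, no random matrix theorem is needed either. To do without them we use the norm bound of Latała (2005), as WLZ do, and one lemma on the ordinary generalized linear model.

Several ingredients are borrowed. First-order conditions are used for nuclear norm estimators by Koltchinskii et al. (2011) and Lafond (2015), and for generalized linear models by Juditsky et al. (2023). Bounding the error of the means through the slope of a monotone link is the idea of Kalai and Sastry (2009) and Kakade et al. (2011). We also use the usual three-point identity for exponential families (cf. Csiszár, 1975), the standard Slater bound on a Lagrange multiplier, and the device of shrinking a concave criterion toward the truth (e.g. van de Geer, 2002). The lemma is a bracketing argument in the manner of Wong and Shen (1995). For logistic regression, Chardon et al. (2026) prove a sharp form of it, also through hyperplane arrangements.

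Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Generalized linear models with low rank effects

We write $\langle \mathbf B,\mathbf C\rangle=\mathrm{tr}(\mathbf B^\top\mathbf C)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|\cdot\|_{\max}$ is the largest absolute entry. The spectral and nuclear norms are dual, and $\|\cdot\|_{\max}\le\|\cdot\|_2\le\|\cdot\|_F\le\|\cdot\|_*$.

### 2.1 The model

The $n\times n$ adjacency matrix $\mathbf A$ has independent entries. The entry $A_{ij}$ has density

$$
c(a)\exp\{\eta_{ij}a-b(\eta_{ij})\},\qquad \eta_{ij}=\theta_{ij}+\boldsymbol x_{ij}^\top\boldsymbol\beta, \tag{2.1}
$$

where $\boldsymbol x_{ij}\in\mathbb R^m$ is a nonrandom vector of covariates. Put $\mathbf\Theta=[\theta_{ij}]$ and $\mathcal X\otimes\boldsymbol\beta=[\boldsymbol x_{ij}^\top\boldsymbol\beta]$. The mean matrix is $\mathbf P=b'(\mathbf\Theta+\mathcal X\otimes\boldsymbol\beta)$, with $b'$ applied entrywise.

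The estimator below leaves the linear predictor unrestricted. We therefore take $b$ to be finite on $\mathbb R$, as it is for Bernoulli, binomial, Gaussian and Poisson edges. It is then smooth and convex. Proposition 3.2 shows that this requirement cannot be dropped.

### 2.2 Estimation

For a tuning parameter $R>0$, let

$$
(\widetilde{\mathbf\Theta},\widetilde{\boldsymbol\beta})\in\operatorname*{arg\,max}_{\|\mathbf\Xi\|_*\le R,\ \boldsymbol\gamma\in\mathbb R^m}\ell_{\mathbf A,\mathcal X}(\mathbf\Xi,\boldsymbol\gamma),\qquad
\widetilde{\mathbf P}=b'(\widetilde{\mathbf\Theta}+\mathcal X\otimes\widetilde{\boldsymbol\beta}), \tag{2.2}
$$

where $\ell_{\mathbf A,\mathcal X}$ is the log-likelihood of (2.1). Statements about the estimator apply to any maximizer, on the event that one exists. Denote the noise, the error of the means, the residuals and the error of the linear predictor by

$$
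\mathbf W=\mathbf A-\mathbf P,\quad \mathbf D=\widetilde{\mathbf P}-\mathbf P,\quad \mathbf G=\mathbf W-\mathbf D,\quad \mathbf\Delta=\widetilde{\mathbf\Theta}-\mathbf\Theta+\mathcal X\otimes(\widetilde{\boldsymbol\beta}-\boldsymbol\beta).
$$

At the maximizer, the gradient of the log-likelihood with respect to the linear predictor is $\mathbf G$. The feasible set is convex, so

$$
\langle\mathbf G,\mathcal X\otimes\boldsymbol\gamma\rangle=0\ \text{ for all }\boldsymbol\gamma,\qquad
\langle\mathbf G,\widetilde{\mathbf\Theta}\rangle=\max_{\|\mathbf\Xi\|_*\le R}\langle\mathbf G,\mathbf\Xi\rangle=R\|\mathbf G\|_2. \tag{2.3}
$$

Hence

$$
\langle\mathbf G,\mathbf\Delta\rangle\ge(R-\|\mathbf\Theta\|_*)\,\|\mathbf G\|_2. \tag{2.4}
$$

Apart from feasibility, (2.4) is the only property of the estimator used to prove consistency.

## 3 Theoretical properties

We keep the assumptions of WLZ and their labels. The parameters and covariates may vary with $n$, while $m$, $r$ and the positive constants below are fixed.

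- **A3.** $\|\mathbf\Theta\|_{\max}\le K_\theta$ and $\mathrm{rank}(\mathbf\Theta)\le r$.
- **A4.** $\|\boldsymbol\beta\|_2\le K_\beta$.
- **A5.** $\|\boldsymbol x_{ij}\|_2\le K_x$ for all $i,j$.

**Theorem 3.1.** *Assume A3–A5, and take $R=\sqrt r\,nK$ in (2.2) for any constant $K>K_\theta$. Then*

$$
n^{-1}\|\widetilde{\mathbf P}-\mathbf P\|_F\stackrel{p}{\longrightarrow}0 .
$$

*The same holds for $K=K_\theta$ if $b''$ is bounded, or if $\|\widetilde{\mathbf P}\|_{\max}=O_P(\sqrt n)$.*

The statement in WLZ leaves $R$ unspecified, and their proof sets $R=\sqrt r\,nK_\theta$. Since $K_\theta$ is only an upper bound, it can be increased without affecting A3. The first assertion therefore covers every model satisfying A3–A5, with their formula for $R$ and any admissible constant other than the smallest. The second assertion covers the smallest constant too, under a weaker condition on the fit than their proof assumes.

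The proof also gives rates.

**Corollary 3.1.1.** *In the setting of Theorem 3.1, $n^{-2}\|\widetilde{\mathbf P}-\mathbf P\|_F^2$ is $O_P(n^{-1/2})$ if $b''$ is bounded. It is $O_P(1/\log n)$ for Poisson edges when $K>K_\theta$.*

We record what the assumptions provide. First, $\|\mathbf\Theta\|_*\le\sqrt r\,\|\mathbf\Theta\|_F\le\sqrt r\,nK_\theta$. Second, $|\eta_{ij}|\le K_\theta+K_xK_\beta$, so the second and fourth moments of the $W_{ij}$ are uniformly bounded. Third, for $T>0$ let

$$
\kappa_T=\max\{b''(t):|t|\le K_\theta+K_xK_\beta+T\}.
$$

For every $t\neq0$ in the closed interval between $0$ and $\Delta_{ij}$,

$$
0\le\frac{b'(\eta_{ij}+t)-b'(\eta_{ij})}{t}\le\kappa_T+\frac{\|\mathbf D\|_{\max}}{T}. \tag{3.1}
$$

For $|t|\le T$ this is the mean value theorem. For $|t|>T$ it holds because $b'$ is monotone, so the numerator is at most $|D_{ij}|$ in absolute value.

These facts already give everything that the original argument establishes about consistency.

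**Example (bounded fits).** Let $K\ge K_\theta$. Suppose, as the proof of WLZ does, that $\|\widetilde{\boldsymbol\beta}\|_2\le K_\beta$ and that the fitted means are uniformly bounded. Then (3.1) with $T=1$ gives $D_{ij}^2\le C\,D_{ij}\Delta_{ij}$ for a constant $C$, and (2.4) gives $\langle\mathbf W-\mathbf D,\mathbf\Delta\rangle\ge0$. Therefore

$$
C^{-1}\|\mathbf D\|_F^2\le\langle\mathbf D,\mathbf\Delta\rangle\le\langle\mathbf W,\mathbf\Delta\rangle
\le2R\|\mathbf W\|_2+2K_\beta\Big\|\sum_{ij}W_{ij}\boldsymbol x_{ij}\Big\|_2=O_P(n^{7/4}).
$$

For the last step, the vector sum has mean squared norm $O(n^2)$, and

$$
\mathbb E\|\mathbf W\|_2^4\le\mathbb E\,\mathrm{tr}\{(\mathbf W\mathbf W^\top)^2\}=\sum_{ijkl}\mathbb E[W_{ij}W_{kj}W_{kl}W_{il}]=O(n^3),
$$

because the terms with $i\ne k$ and $j\ne l$ vanish. Thus $\|\mathbf D\|_F=o_P(n)$.

Boundedness of the fit is a real restriction. If $b$ is finite only on an interval, a small fraction of very large fitted means can destroy consistency.

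**Proposition 3.2.** *Consider the hyperbolic secant family, $b(\eta)=-\log\cos\eta$ for $|\eta|<\pi/2$, with log-likelihood $-\infty$ outside this range. Let $\mathbf\Theta=\mathbf 1\mathbf 1^\top$, $\beta=0$ and $R=Kn$ with $K\ge1$. Take the single covariate matrix $\mathbf I+a\mathbf 1\mathbf 1^\top$, where $a=1/(2K+\pi)$. Then A3–A5 hold and (2.2) has a maximizer, but $n^{-1}\|\widetilde{\mathbf P}-\mathbf P\|_F$ does not tend to zero in probability.*

## 4 Discussion

Inequality (2.4) does two jobs. Its sign controls the average error of the fitted means. Its size controls the spectral norm of the residuals, and hence the largest fitted mean. This is why no entrywise constraint is needed. No identifiability or eigenvalue condition on the covariates is needed either.

Two variants follow from the same proof. If $\boldsymbol\gamma$ in (2.2) is confined to a convex set containing $\boldsymbol\beta$, then $\langle\mathbf G,\mathcal X\otimes(\widetilde{\boldsymbol\beta}-\boldsymbol\beta)\rangle\ge0$, so (2.4) still holds. For undirected networks, the two probabilistic bounds in the Appendix are applied separately to the upper triangle and the strict lower triangle.

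The argument uses convexity, so it does not address the rank-constrained estimator that WLZ also study. We also make no claim about one borderline tuning: $b''$ unbounded, $K=K_\theta$ with $\limsup\|\mathbf\Theta\|_*/R=1$, and nothing assumed about the fit. The original proof does not cover that case either.

## Appendix A. Proofs

We quote two facts.

1. For any matrix $\mathbf W$ with independent centered entries, and a universal constant $C_0$ (Latała, 2005),
$$
\mathbb E\|\mathbf W\|_2\le C_0\Big\{\max_i\Big(\sum_j\mathbb EW_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EW_{ij}^2\Big)^{1/2}+\Big(\sum_{ij}\mathbb EW_{ij}^4\Big)^{1/4}\Big\}.
$$
In our setting this gives $\|\mathbf W\|_2=O_P(\sqrt n)$.

2. Any $h$ affine functions on $\mathbb R^m$ produce at most $(2h+1)^m$ sign vectors in $\{-,0,+\}^h$ (cf. Buck, 1943). Indeed, a new hyperplane splits only the cells it meets, each into at most three. So the maximal count satisfies $f(h,m)\le f(h-1,m)+2f(h-1,m-1)$, and the bound follows by induction.

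The log-likelihood ratio for a shift $\mathbf Z=[z_{ij}]$ of the true linear predictor is

$$
\ell(\mathbf Z)=\sum_{ij}\ell_{ij}(z_{ij}),\qquad \ell_{ij}(t)=tA_{ij}-b(\eta_{ij}+t)+b(\eta_{ij}).
$$

It is concave, and $\mathbb Ee^{\ell_{ij}(t)}=\mathbb Ee^{\ell(\mathbf Z)}=1$ for nonrandom $t$ and $\mathbf Z$. The following lemma is needed only because $\widetilde{\boldsymbol\beta}$ is unconstrained.

**Lemma A.1.** $\Lambda:=\sup_{\boldsymbol\gamma\in\mathbb R^m}\ell(\mathcal X\otimes\boldsymbol\gamma)=O_P(\log n)$.

*Proof of Lemma A.1.* Let $N=n^2\ge4$ and fix $(i,j)$. Choose a quantile $a$ with $\mathbb P(A_{ij}>a)\le N^{-2}\le\mathbb P(A_{ij}\ge a)$. For $t\ge0$, let $g(t)$ be $\ell_{ij}(t)$ with $A_{ij}$ replaced by $a$. Then $1=\mathbb Ee^{\ell_{ij}(t)}\ge N^{-2}e^{g(t)}$, so $g\le2\log N$.

For each of the levels $0,1/N,2/N,\dots$ that $g$ reaches, mark the first point at which it does so. This gives $O(N\log N)$ nonrandom marks, one of which is $0$. If $t^\circ$ is the last mark in $[0,t]$, then $g(t)\le g(t^\circ)+1/N$ by continuity. So whenever $A_{ij}\le a$,

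$$
\ell_{ij}(t)-\ell_{ij}(t^\circ)=g(t)-g(t^\circ)+(t-t^\circ)(A_{ij}-a)\le1/N .
$$

Mark the negative half-line in the same way, using a lower quantile. Let $\mathbf Z^\circ$ be $\mathbf Z$ with each entry rounded toward zero to the nearest of its marks. Outside an event of probability at most $2/N$, we have $\ell(\mathbf Z)\le\ell(\mathbf Z^\circ)+1$ for all $\mathbf Z$.

The matrix $(\mathcal X\otimes\boldsymbol\gamma)^\circ$ is determined by the signs of the $h=O(N^2\log N)$ affine functions $\boldsymbol x_{ij}^\top\boldsymbol\gamma-t$, where $t$ is a mark for $(i,j)$. It therefore ranges over at most $M=(2h+1)^m$ nonrandom matrices. By Markov's inequality and a union bound, all of them satisfy $\ell\le\log(MN)$, except with probability at most $1/N$. Thus $0\le\Lambda\le1+\log(MN)=O(\log n)$ with probability at least $1-3/N$. ∎

*Proof of Theorem 3.1.*

**Step 1: the likelihood gain is small.** Put $\mathbf U=(\mathbf\Theta-\widetilde{\mathbf\Theta})/(2R)$. Then $\|\mathbf U\|_{\max}\le\|\mathbf U\|_F\le\|\mathbf U\|_*\le1$, so by Taylor's theorem

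$$
\ell(\mathbf U)\ge\langle\mathbf W,\mathbf U\rangle-\kappa_1/2\ge-\|\mathbf W\|_2-\kappa_1/2 .
$$

Since $\mathbf\Delta+2R\mathbf U=\mathcal X\otimes(\widetilde{\boldsymbol\beta}-\boldsymbol\beta)$, concavity gives

$$
\frac{\ell(\mathbf\Delta)+2R\,\ell(\mathbf U)}{1+2R}\le\ell\Big(\frac{\mathbf\Delta+2R\mathbf U}{1+2R}\Big)\le\Lambda .
$$

Hence

$$
\ell(\mathbf\Delta)\le(1+2R)\Lambda+2R\|\mathbf W\|_2+R\kappa_1=O_P(n^{3/2}). \tag{A.1}
$$

**Step 2: the gain controls the residuals.** We have $\ell_{ij}(0)=0$ and $\ell_{ij}'(\Delta_{ij})=G_{ij}$. Integration by parts gives

$$
\ell(\mathbf\Delta)=\langle\mathbf G,\mathbf\Delta\rangle+S,\qquad S=\sum_{ij}\int_0^{\Delta_{ij}}t\,b''(\eta_{ij}+t)\,dt\ge0 .
$$

By (2.4) and (A.1), the nonnegative quantities $S$ and $(R-\|\mathbf\Theta\|_*)\|\mathbf G\|_2$ are both $O_P(n^{3/2})$. If $K>K_\theta$, then $R-\|\mathbf\Theta\|_*\ge\sqrt r\,n(K-K_\theta)$, and so

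$$
\|\mathbf D\|_{\max}\le\|\mathbf W\|_2+\|\mathbf G\|_2=O_P(\sqrt n). \tag{A.2}
$$

**Step 3: the error of the means.** By the fundamental theorem of calculus and (3.1), for every $T>0$,

$$
\|\mathbf D\|_F^2=2\sum_{ij}\int_0^{\Delta_{ij}}\{b'(\eta_{ij}+t)-b'(\eta_{ij})\}\,b''(\eta_{ij}+t)\,dt
\le2\Big(\kappa_T+\frac{\|\mathbf D\|_{\max}}T\Big)S. \tag{A.3}
$$

Each $\kappa_T$ is finite, so we can let $T=T_n\to\infty$ slowly enough that $\kappa_{T_n}=o(\sqrt n)$. By (A.2), the right side of (A.3) is then $o_P(\sqrt n)\,O_P(n^{3/2})=o_P(n^2)$. This proves the first assertion.

The strict inequality $K>K_\theta$ was used only to obtain $\|\mathbf D\|_{\max}=O_P(\sqrt n)$. If $\|\widetilde{\mathbf P}\|_{\max}=O_P(\sqrt n)$, this bound is immediate. If $b''$ is bounded, it is not needed: letting $T\to\infty$ in (A.3) for fixed $n$ gives $\|\mathbf D\|_F^2\le2S\sup b''=O_P(n^{3/2})$. ∎

*Proof of Corollary 3.1.1.* The first rate is the last line of the preceding proof. For Poisson edges $\kappa_T=O(e^T)$, and the second rate follows from (A.2) and (A.3) with $T=\frac14\log n$. ∎

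*Proof of Proposition 3.2.* At a feasible point with finite log-likelihood, all entries of the linear predictor lie in $(-\pi/2,\pi/2)$. Taking its trace shows that the coefficient is at most $K+\pi/2$ in absolute value. Since $b\to\infty$ at $\pm\pi/2$, a maximizer exists by compactness. It satisfies (2.3) and $|a\widetilde\beta|\le1/2$.

Suppose that $\|\mathbf D\|_F=o_P(n)$. Since $b''\ge1$, also $\|\mathbf\Delta\|_F=o_P(n)$. The identity

$$
\widetilde{\mathbf\Theta}=(1-a\widetilde\beta)\mathbf 1\mathbf 1^\top-\widetilde\beta\,\mathbf I+\mathbf\Delta
$$

then shows that, up to a common sign, the leading singular vectors $\mathbf u,\mathbf v$ of $\widetilde{\mathbf\Theta}$ are within $o_P(1)$ of $\mathbf 1/\sqrt n$. The second equation in (2.3) forces $\mathbf u^\top\mathbf G\mathbf v=\|\mathbf G\|_2$. The first then gives

$$
-\mathrm{tr}\,\mathbf G=a\,\mathbf 1^\top\mathbf G\mathbf 1=an\|\mathbf G\|_2\{1+o_P(1)\}.
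$$

The $W_{ij}$ are i.i.d. with variance $b''(1)>1$. Hence $\|\mathbf G\|_2\ge(\|\mathbf W\|_F-\|\mathbf D\|_F)/\sqrt n\ge\sqrt n$ with probability tending to one. As $\mathrm{tr}\,\mathbf W=O_P(\sqrt n)$,

$$
\|\mathbf D\|_F\ge n^{-1/2}\,\mathrm{tr}(\mathbf W-\mathbf G)\ge\{a-o_P(1)\}\,n,
$$

which contradicts $\|\mathbf D\|_F=o_P(n)$. ∎
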